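# How Much Does Least-Squares Pruning Buy? Sharp Limits on Block Sparse Recovery Without False Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract** The mBlock-StOMP algorithm screens blocks with a matched filter and then prunes them according to their least-squares amplitudes. We ask when the top-ranked block is a true one for every block $k$-sparse signal, given noiseless measurements. For ranking by the matched filter, the critical block restricted isometry constant is known to be $1/\sqrt{k+1}$. We prove that for least-squares ranking it is asymptotically $\sqrt2\,k^{-1/4}$, with a suitable threshold and an isometry order equal to a large multiple of $k$. For a uniform spherical matrix with $n$ rows and $M$ blocks of length $d$, where $Md\ge n$ and $d+\log M\le n^{1/5}$, the critical number of measurements has order $k^{3/2}(d+\log M)$. One threshold attains this order, and no fixed threshold with nominal false alarm rate at most $n/(4Md)$ improves it. If pruning is delayed until $\ell$ screening passes have been made, the critical isometry constant has order $k^{-1/(2\ell+2)}$. For fixed $\ell$ and thresholds at least a large multiple of $d+\log M$, the critical number of measurements then has order $k^{1+1/(\ell+1)}(d+\log M)$.

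**Key words** Block sparse, compressed sensing, support set pruning, false alarm, restricted isometry

## 1 Introduction

Network identification and multi-band signal processing both lead to a linear system

$$y=\Phi x,\qquad \Phi=(\Phi[1],\ldots,\Phi[M])\in\mathbb R^{n\times N},\quad N=Md, \tag{1}$$

in which at most $k$ of the blocks $x[1],\ldots,x[M]\in\mathbb R^d$ are nonzero. Greedy algorithms solve (1) by building up an estimate of the block support $T$ of $x$. A selected index outside $T$ is called a false alarm.

Their guarantees are usually stated through the block restricted isometry constant (RIC) $\delta_R$. This is the smallest number such that the Gram matrix of any set of at most $R$ blocks has its spectrum in $[1-\delta_R,1+\delta_R]$.

These guarantees are of two kinds. The first excludes false alarms. Block orthogonal matching pursuit (BOMP) [5] selects only true blocks if $\delta_{k+1}<1/\sqrt{k+1}$, and this bound is sharp [6], [7]. The second kind needs only a constant RIC but tolerates false alarms. They are either kept, as when orthogonal matching pursuit (OMP) runs for extra iterations [8], or removed later, as in subspace pursuit [9] and CoSaMP [10].

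Huang and Zhou [1] proposed mBlock-StOMP, building on stagewise OMP [2], its block version [3], and the scalar pruning method of [4]. It fits the candidates of each stage by least squares, keeps those of largest amplitude, and never removes a block once it is kept. The recursion for its predicted phase transition [1, (10)] updates the problem dimensions as if pruning removed every false alarm. This suggests a question: *when can the least-squares ranking be trusted for all signals, and by how much does it improve on the matched filter?*

The contributions of this paper are the following.

1) For one screening pass followed by pruning to the top-ranked block, the critical RIC is asymptotically $\sqrt2\,k^{-1/4}$. The order of the RIC is a large multiple of $k$.

2) For $\ell$ passes, the critical value of $\delta_{(\ell+1)k}$ is $k^{-1/(2\ell+2)}$ up to absolute constants, provided $k\ge64^{\ell+1}$.

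3) For the uniform spherical ensemble (USE) with $N\ge n$ and $d+\log M\le n^{1/5}$, we determine the critical number of measurements up to a factor depending only on $\ell$. The lower bound covers thresholds at least a large multiple of $d+\log M$. For $\ell=1$ it also covers the threshold used in [1] to control the false alarm rate (CFAR), under which the candidates can occupy a fixed fraction of the $n$ dimensions.

Selecting one atom by its least-squares amplitude among the largest matched filter outputs is the projection-based strategy of Chatterjee et al. [11]. We know of no earlier sharp guarantee for such a selection. The estimates behind Theorem 1 are adapted from [9], [10]; the main work here lies in the sharp constant and the lower bounds. Signals aligned with a wrong column are a known obstruction to uniform greedy recovery [12]. Least squares cancels that interference when the responsible blocks are candidates, so our signals place it in blocks that the screening misses. For Gaussian designs with adversarial noise, uniform variable selection needs order $k^2$ measurements [13]. We treat only the noiseless case.

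Section 2 describes the procedure, and Section 3 states the theorems. Section 4 draws consequences, and Section 5 concludes. The proofs are in the Appendix.

For a set $A$ of block indices, $\Phi_A$ and $x_A$ are the corresponding submatrix and subvector. We write $\Phi_A^\dagger$ for the pseudoinverse, $P_A$ for the orthogonal projection onto the range of $\Phi_A$, and $P_A^\perp=\mathrm{Id}-P_A$. All norms are Euclidean or spectral. A USE matrix has independent columns, each uniform on the unit sphere.

## 2 Least-Squares Pruning

### 2.1 Review of mBlock-StOMP

Let $I$ be the current support estimate and $r=P_I^\perp y$. Given a threshold $t>0$, a stage of mBlock-StOMP declares block $j$ a candidate if

$$\|\Phi[j]^Tr\|^2>t\,\|r\|^2/n. \tag{2}$$

It computes the least-squares solution $z$ on $I$ together with the candidates, and ranks the candidates by their amplitudes $\|z[j]\|$. An initial segment of the ranking is added to $I$. In [1], an estimated true discovery rate determines the length of this segment.

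For a run of $S$ stages, the CFAR rule of [1] chooses $t$ so that

$$P\{\chi_d^2>t\}=\frac{n-kd}{S(N-kd)}\le\frac{n}{SN}. \tag{3}$$

The experiments there use $S=10$.

### 2.2 Delayed Pruning

An *$\ell$-pass stage* starts from $A_0=I$. For $s=1,\ldots,\ell$, it forms $A_s$ by adding to $A_{s-1}$ all blocks that satisfy (2) with $r=P_{A_{s-1}}^\perp y$. It then computes the least-squares solution $z$ on $A_\ell$ and ranks the candidates $j\in A_\ell\setminus I$ by $\|z[j]\|$. The case $\ell=1$ is the stage of mBlock-StOMP.

**Definition 1:** The matrix $\Phi$ is *$(k,\ell,t)$-clean* if the following holds for every nonzero block $k$-sparse $x$ and every $I\subsetneq T$. The $\ell$-pass stage has a candidate, $z$ is unique, and every candidate of largest amplitude belongs to $T$.

For a clean matrix, keeping the top-ranked block at each stage recovers $x$ in $|T|$ stages without a false alarm.

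**Definition 2:** A nonzero signal *defeats* the $\ell$-pass stage if, starting from $I=\varnothing$, either there is no candidate, or $z$ is unique and some false candidate has larger amplitude than every true candidate.

A defeating signal causes a halt or a false alarm, however many blocks are kept. Our negative results therefore apply to the rule of [1] as published. Our positive results concern the top of the ranking, and we do not claim them for the segment length used in [1].

## 3 Theoretical Analysis of Pruning

### 3.1 Main Results

The first three theorems are deterministic and hold for every block length $d$.

**Theorem 1:** (sufficient condition) Let $\ell\ge1$ and $t>0$. If

$$2\delta_{(\ell+1)k}\le\sqrt{kt/n}\le\tfrac14\,k^{-1/(2\ell+2)}, \tag{4}$$

then $\Phi$ is $(k,\ell,t)$-clean. Moreover, the amplitude of every false candidate is at most one sixth of the largest candidate amplitude.

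Thus $\delta_{(\ell+1)k}\le\frac18k^{-1/(2\ell+2)}$ suffices with a suitable threshold. For the stage of mBlock-StOMP, the best constant can be identified.

**Theorem 2:** (sharp constant)

1) For each $0<c<\sqrt2$ there are integers $\lambda$ and $k_0$ with the following property. If $k\ge k_0$ and $\delta_{(\lambda+1)k}\le c\,k^{-1/4}$, then $\Phi$ is $(k,1,t)$-clean for a threshold $t$ depending only on $c$, $k$ and $n$.

2) Let $k\ge2$ and $\sqrt{2/(1+\sqrt k)}<\delta<1$. There are a matrix with unit columns, all of whose RICs are at most $\delta$, and a block $k$-sparse signal that defeats the one-pass stage for every $t>0$.

**Theorem 3:** (sharp exponent) Let $\ell\ge1$ and $k\ge64^{\ell+1}$. There are a matrix, all of whose RICs are at most $6k^{-1/(2\ell+2)}$, and a block $k$-sparse signal that defeats the $\ell$-pass stage for every $t>0$.

The matrices in these two converses are square and specially constructed. The same exponents govern typical underdetermined matrices. Put

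$$D=d+\log M,\qquad \kappa_\ell=(n/D)^{(\ell+1)/(\ell+2)}.$$

**Theorem 4:** (critical sparsity for USE) Fix $\ell\ge1$. Let $\Phi$ be drawn from USE, with $n\to\infty$, $N\ge n$ and $D\le n^{1/5}$. There are positive constants $c,C,C_0$, depending only on $\ell$, for which the following statements hold.

1) With probability tending to one, $\Phi$ is $(\lfloor c\kappa_\ell\rfloor,\ell,C_0D)$-clean.

2) Let $t=t_n\ge C_0D$ be deterministic. With probability tending to one, some signal with at most $C\kappa_\ell$ nonzero blocks defeats the $\ell$-pass stage.

3) For $\ell=1$, the conclusion of 2) holds for every deterministic $t=t_n$ with $P\{\chi_d^2>t\}\le n/(4N)$.

Part 1) follows from Theorem 1. Parts 2) and 3) use two different constructions. In part 3) there can be too many candidates for RIC bounds to apply, and we use rotational invariance to control them.

## 4 Performance Analysis

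### 4.1 Consequences for the Phase Diagram

Fix $d$ and $n/N$, as in the phase diagrams of [1]. Then $D$ has order $\log n$. By Theorem 4, the largest sparsity ratio at which one-pass pruning is reliable for all signals is

$$\rho=k/n\asymp n^{-1/3}(\log n)^{-2/3},$$

where the threshold is optimized over the range in part 3). By (3), this range includes the CFAR rule whenever $S\ge4$. At any fixed $\rho>0$, therefore, pruning does not remove all false alarms for all signals. This is consistent with the experiments in [1], where the signal is independent of the matrix and recovery can succeed despite false alarms.

### 4.2 Comparison With Other Selection Rules

Table I compares rules that accept one block per stage and must never accept a wrong one. The last two rows are sharp under the assumptions of Theorems 1–4.

TABLE I. UNIFORM RECOVERY WITHOUT FALSE ALARMS

| Ranking | Matched filters per stage | Critical RIC | Sufficient order of $n$ for USE |
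|---|---|---|---|
| Matched filter (BOMP) [6] | 1 | $1/\sqrt{k+1}$ | $k^2D$ |
| Least squares, one pass | 1 | $\sim\sqrt2\,k^{-1/4}$ | $k^{3/2}D$ |
| Least squares, $\ell$ passes | $\ell$ | $\asymp k^{-1/(2\ell+2)}$ | $k^{1+1/(\ell+1)}D$ |

One extra least-squares solve per stage, on $O(k)$ blocks, thus improves the measurement bound by a factor of order $\sqrt k$. It needs no extra multiplication by the full matrix.

## 5 Conclusions

Least-squares pruning raises the critical RIC for recovery without false alarms from order $k^{-1/2}$ to $\sqrt2\,k^{-1/4}$. For USE, under the assumptions of Theorem 4, the corresponding number of measurements has order $k^{3/2}(d+\log M)$. The obstruction is a collection of small true blocks that escape screening and jointly imitate one false block.

We have not proved a lower bound on $n$ for arbitrary matrices, or extended part 3) of Theorem 4 to $\ell\ge2$.

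## Appendix

### A. Proof of Theorem 1

The first lemma is standard; compare [6, Lemma 3] and [10].

**Lemma 1:** Let $A,B$ be disjoint, with $\delta_{|A\cup B|}\le\delta<1$. Then

$$\|\Phi_B^TP_A^\perp\Phi_B-\mathrm{Id}\|\le\delta. \tag{5}$$

For $w=\Phi_Bx_B$,

$$\|\Phi_A^\dagger w\|\le\frac{\delta\|x_B\|}{1-\delta},\qquad \|\Phi_A^\dagger w-\Phi_A^Tw\|\le\frac{\delta^2\|x_B\|}{1-\delta}. \tag{6}$$

*Proof:* The inverse of $\Phi_B^TP_A^\perp\Phi_B$ is a principal submatrix of the inverse Gram matrix of $A\cup B$. This gives (5). The bounds (6) follow from $\|\Phi_A^T\Phi_B\|\le\delta$ and $\|\Phi_A^T\Phi_A-\mathrm{Id}\|\le\delta$. ∎

Write $\tau=\sqrt{kt/n}$ and $X=\|x_{T\setminus I}\|$, where $I\subsetneq T$.

**Lemma 2:** Let $\lambda\ge1$ be an integer. Suppose that $\delta_{(1+\ell\lambda)k}\le\delta\le1/2$ and $\lambda\tau^2\ge2\delta^2$. Then, for $0\le s\le\ell$,

$$|A_s\cup T|\le(1+s\lambda)k,\qquad \|x_{T\setminus A_s}\|\le\big(\delta+\tau\sqrt{1+\delta}\big)^sX.$$

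*Proof:* The case $s=0$ is clear. Assume the claim for $s-1$, and put $U=T\setminus A_{s-1}$ and $r=P_{A_{s-1}}^\perp\Phi_Ux_U$. If $U$ is empty, then $r=0$ and the pass adds nothing. Otherwise (5) gives

$$(1-\delta)\|x_U\|^2\le\|r\|^2\le(1+\delta)\|x_U\|^2.$$

Suppose that the false blocks added in pass $s$ include a set $F$ of size $\lambda k$. Applying (5) with $B=U\cup F$ gives $\|\Phi_F^Tr\|\le\delta\|x_U\|$. But (2) gives

$$\|\Phi_F^Tr\|^2>\lambda\tau^2\|r\|^2\ge\delta^2\|x_U\|^2.$$

This contradiction proves the cardinality bound.

The blocks of $U'=T\setminus A_s$ fail (2), so $\|\Phi_{U'}^Tr\|\le\tau\|r\|$. Also $\|\Phi_{U'}^Tr-x_{U'}\|\le\delta\|x_U\|$ by (5). The triangle inequality completes the induction. ∎

Under (4), apply Lemma 2 with $\lambda=1$ and $\delta=\tau/2\le1/8$. The missed set $U=T\setminus A_\ell$ satisfies $\|x_U\|\le(2\tau)^\ell X\le X/2$. Since $z-x_{A_\ell}=\Phi_{A_\ell}^\dagger\Phi_Ux_U$, (6) gives

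$$\|z-x_{A_\ell}\|\le\tfrac27(2\tau)^{\ell+1}X\le\frac{X}{14\sqrt k}.$$

This bounds every false amplitude. The restriction of $z$ to the true candidates has norm at least $X-X/2-X/14=3X/7$. Hence some true candidate has amplitude at least $3X/(7\sqrt k)$, which proves Theorem 1. ∎

### B. Proof of Theorem 2

*Part 1).* Choose $\eta\in(0,1]$ with $(\frac12+2\eta)c^2<1$. Set

$$\lambda=\lceil2/\eta^2\rceil,\qquad \delta=ck^{-1/4},\qquad \tau=\eta\delta,\qquad t=n\tau^2/k.$$

Lemma 2 applies for large $k$. Put $J=A_1\setminus I$, $U=T\setminus A_1$ and $B=J\cup U$. Regard $x$ as a vector on $B$, so that $\|x\|=X$. Write

$$G=\Phi_B^TP_I^\perp\Phi_B=\mathrm{Id}+E,\qquad\|E\|\le\delta.$$

Lemma 2 gives $\|x_U\|\le3\delta X$. Since the blocks of $U$ fail (2), we also have $\|(Gx)_U\|\le2\tau X$. The normal equations give

$$z_J-x_J=G_{JJ}^{-1}E_{JU}x_U=E_{JU}x_U+O(\delta^3X). \tag{7}$$

In particular, $\|z_J-x_J\|=O(\delta^2X)$. Some true candidate therefore has amplitude at least $(1-O(\delta))X/\sqrt k$.

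Let $e$ be a unit vector supported on one false candidate block, and let $\Pi$ be the coordinate projection onto $U$. Substituting $x_U=(Gx)_U-(Ex)_U$ into (7) yields

$$|\langle e,z\rangle|\le|\langle e,E\Pi Ex\rangle|+2\tau\delta X+O(\delta^3X).$$

The matrix $H=E\Pi E$ satisfies $0\preceq H\preceq\delta^2\mathrm{Id}$. Since $e\perp x$,

$$|\langle e,Hx\rangle|=\big|\langle e,(H-\tfrac12\delta^2\mathrm{Id})x\rangle\big|\le\tfrac12\delta^2X.$$

Every false amplitude is thus at most $(\frac12+2\eta+O(\delta))c^2X/\sqrt k$. For large $k$, this is below the largest true amplitude.

*Part 2).* It suffices to treat $d=1$, since we can then replace $\Phi$ by $\Phi\otimes\mathrm{Id}_d$ and $x$ by $x\otimes e_1$. Define $\beta,\gamma>0$ by $\beta^2=\delta^2/(2-\delta^2)$ and $\gamma^2=\delta^2-\beta^2$. Let $\Phi=G^{1/2}$, where

$$G=\begin{pmatrix}\mathrm{Id}_k&b\\ b^T&1\end{pmatrix},\qquad b=\Big(\frac{\beta}{\sqrt{k-1}},\ldots,\frac{\beta}{\sqrt{k-1}},-\gamma\Big)^T.$$

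The columns of $\Phi$ are unit vectors, and $\|G-\mathrm{Id}\|=\delta$. For $x=(1,\ldots,1,0,-\beta\sqrt{k-1})^T$,

$$\Phi^Ty=\big(1-\beta^2,\ldots,1-\beta^2,\ \beta\gamma\sqrt{k-1},\ 0\big)^T.$$

The ratio of entry $k$ to each preceding entry is $\delta^2\sqrt{k-1}/(2\sqrt{1-\delta^2})$. It exceeds one exactly when $\delta^2>2/(1+\sqrt k)$.

Index $k+1$ is never a candidate. The other columns are orthonormal, so the least-squares coefficients of the candidates equal their matched filter outputs. If there is any candidate, the false index $k$ is one, and it ranks first. ∎

### C. Proof of Theorem 3

Again take $d=1$. Let $m=\lfloor k/(\ell+1)\rfloor$, and define $\varepsilon$ by $\varepsilon^{\ell+1}\sqrt m=2$. Since $m\ge k/(2\ell+2)$ and $8(\ell+1)\le4^{\ell+1}$,

$$\varepsilon\le2k^{-1/(2\ell+2)}\le1/4.$$

Take orthonormal vectors $g_0,\ldots,g_\ell,g_*$ and put $g_{-1}=0$. For $0\le s\le\ell$, define

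$$\psi_s=g_s-\varepsilon g_{s-1},\qquad \phi=g_*+\varepsilon g_\ell-\varepsilon^3g_{\ell-2},\qquad r_s=\sum_{i=s}^{\ell}\varepsilon^ig_i.$$

Let $f=m^{-1/2}(1,\ldots,1)^T\in\mathbb R^m$. The matrix $\Phi$ consists of the column $\phi$ and of $\ell+1$ layers $\psi_sf^T+O_s$, each with $m$ columns. Here $O_sf=0$ and $O_s$ is an isometry on $f^\perp$. The ranges of the $O_s$ are orthogonal to one another and to all the vectors $g_i$ and $g_*$.

This matrix differs from an isometry by at most $\varepsilon+\varepsilon^3$ in norm, so all its RICs are at most $3\varepsilon$. The vector $y=r_0$ lies in the span of the $\psi_s$. Hence $y=\Phi x$ for a $k$-sparse $x$ supported on the layers.

The residual after fitting layers $0,\ldots,s-1$ is $r_s$. Its inner product with each column of layer $s$ is $\varepsilon^s/\sqrt m$, and it is orthogonal to every other layer. Also $\langle\phi,r_s\rangle=0$ for $s\le\ell-2$, while

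$$\langle\phi,r_{\ell-1}\rangle=\varepsilon^{\ell+1}=2/\sqrt m.$$

If layer $0$ fails the first test, no true index ever becomes a candidate, and $x$ defeats the stage. Otherwise, since $\varepsilon^s/\|r_s\|$ increases with $s$, pass $s+1$ admits layer $s$ for each $s<\ell$. The last pass also admits $\phi$, and nothing else is admitted.

Projecting out the admitted layers shows that the coefficient of $\phi$ is

$$\frac{\varepsilon^{\ell+1}}{1+\varepsilon^2}>\frac{3}{2\sqrt m}.$$

On each admitted layer, $z$ is a multiple of $f$. Since $\|z\|\le\|y\|/(1-\varepsilon-\varepsilon^3)<3/2$, every true amplitude is less than $3/(2\sqrt m)$. ∎

### D. Proof of Theorem 4

Put $\omega=\sqrt{D/n}$, and note that $M\ge n/D\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

We use the following result [14, Corollary 5.35]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie within $\sqrt b+u$ of $\sqrt a$, with probability at least $1-2e^{-u^2/2}$.

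**Lemma 3:** There is an absolute constant $C_1$ such that the following hold for large $n$ and any fixed unit vector $v$.

1) W.h.p., $\delta_R\le C_1\omega\sqrt R$ for all $R\le n/D$.

2) Uniformly in $t$, $P\{n\|\Phi[1]^Tv\|^2>t\}\le(1+o(1))P\{\chi_d^2>t\}$. In particular, $P\{\|\Phi[1]^Tv\|>C_1\omega\}\le M^{-10}$.

3) Fix $\nu\in(0,1)$ and let $M^\nu\le Q\le M$. Define $h$ by $P\{\|\Phi[1]^Tv\|\ge h\}=1/Q$. Then $h\ge c_\nu\omega$, with $c_\nu>0$ depending only on $\nu$.

*Proof:* Represent the columns as normalized Gaussian vectors. For 1), apply the singular value bound with $u^2=6R\log M$ and take a union bound over sets of $R$ blocks. The case $R=1$ controls the normalization.

For 2), an entry of $\sqrt n\,\Phi[1]^Tv$ has density at most $(2\pi)^{-1/2}(1-u^2/n)_+^{(n-3)/2}$ at $u$. The ratio of this expression to the standard normal density is largest at $u^2=3$, where it is at most $e^{9/(2n)}$. The $d$ entries are independent and $d=o(n)$, which gives the comparison. The second assertion follows from $P\{\chi_d^2>(\sqrt d+u)^2\}\le e^{-u^2/2}$.

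For 3), the Gaussian representation gives

$$P\{\|\Phi[1]^Tv\|\ge u\}\ge P\{\chi_d^2\ge4nu^2\}-de^{-n/2}.$$

Take $4nu^2=\max(d/4,\nu\log M)$. The probability $P\{\chi_d^2\ge d/4\}$ is bounded below, and $P\{\chi_1^2\ge\nu\log M\}=M^{-\nu/2+o(1)}$. The right side therefore exceeds $M^{-\nu}$ for large $n$, so $h\ge u$. ∎

Set $C_0=\max\{4(\ell+1)C_1^2,\ (2+C_1)^2\}$.

*Part 1).* For $t=C_0D$, Lemma 3 gives the left inequality of (4). The right inequality is equivalent to $k^{(\ell+2)/(\ell+1)}\le n/(16C_0D)$. Theorem 1 now applies.

*Preparation for parts 2) and 3).* Let $\Gamma$ be a large constant depending only on $\ell$, and put

$$m=\lceil\Gamma\kappa_\ell\rceil,\qquad\varepsilon=\omega\sqrt m.$$

Then $\varepsilon\to0$ and $\varepsilon^{\ell+1}\sqrt m\to\Gamma^{(\ell+2)/2}$. W.h.p., the RICs of order $O(m)$ are $O(\varepsilon)$.

Suppose first that $t>n/(5m)$. Take a fixed signal with $25m$ blocks of norm one. W.h.p., $\|y\|^2=(25+o(1))m$, so $\sqrt{t/n}\,\|y\|>2$. The vector $y-\Phi[i]x[i]$ is independent of $\Phi[i]$. Lemma 3 therefore gives $\|\Phi[i]^Ty\|\le1+o(1)$ for all $i$, w.h.p., and there is no candidate. From now on we assume

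$$t\le n/(5m). \tag{8}$$

A *scan along a unit vector $v$* inspects unused blocks in order. It accepts those with $\|\Phi[i]^Tv\|\ge h$ and stops after $m$ acceptances. The vector $v$ may depend on blocks used earlier. By Chebyshev's inequality, w.h.p. the scan inspects at most $2mQ$ blocks.

Condition on the earlier blocks and on the accepted positions. The remaining blocks are then independent. Relative to the USE law, an accepted block has density at most $Q\le M$, a rejected block has density at most $2$, and an uninspected block is unchanged. Consequently, if $p$ is conditionally independent of $\Phi[i]$, then

$$\|\Phi[i]^Tp\|\le C_1\omega\|p\| \tag{9}$$

except with probability $M^{-9}$. We use (9) only $O(M)$ times. All estimates below hold w.h.p.

*Part 2).* Let $v$ be the first column of block $1$, which will be the false alarm. Fix disjoint sets $U_0,\ldots,U_{\ell-1}$ of $m$ other blocks each, and put $x[i]=\varepsilon^se_1$ on $U_s$.

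Obtain $U_\ell$ by a scan along $v$ with $Q=M^{1/(2\ell+4)}$. There are enough blocks because $m=O(M^{(\ell+1)/(\ell+2)})$. On $U_\ell$, put

$$x[i]=\varepsilon^\ell\,\Phi[i]^Tv/\|\Phi[i]^Tv\|.$$

All other blocks of $x$ are zero. For large $\Gamma$, the vector $w=\Phi_{U_\ell}x_{U_\ell}$ satisfies

$$\langle v,w\rangle\ge\varepsilon^\ell mh\ge c_\nu\varepsilon^{\ell+1}\sqrt m\ge3. \tag{10}$$

Define $B_0=\varnothing$ and $B_s=\{1\}\cup U_0\cup\cdots\cup U_{s-1}$ for $s\ge1$. Let $r_s=P_{B_s}^\perp y$. We show that the passes produce exactly the sets $B_s$.

Fix $s<\ell$. By (5), $\|r_s\|=(1+o(1))\varepsilon^s\sqrt m$. By (8) and $t\ge C_0D$, the screening level satisfies

$$(1-o(1))\sqrt{C_0}\,\varepsilon^{s+1}\le\sqrt{t/n}\,\|r_s\|\le(1+o(1))\,\varepsilon^s/\sqrt5.$$

For $i\notin B_s\cup\{1\}$, the vector $r_s-P_{B_s}^\perp\Phi[i]x[i]$ is conditionally independent of $\Phi[i]$. Its norm is $(1+o(1))\|r_s\|$. Thus (5) and (9) give

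$$\|\Phi[i]^Tr_s-x[i]\|\le O(\varepsilon)\|x[i]\|+(C_1+o(1))\varepsilon^{s+1}.$$

Every block of $U_s$ therefore passes (2) with $r=r_s$. Every other such block has output at most $(1+C_1+o(1))\varepsilon^{s+1}$ and fails.

Block $1$ passes the first test. Indeed, $y-w$ is independent of it, so $\langle v,y\rangle\ge3-O(\varepsilon)$ by (9) and (10). By induction, $A_s=B_s$ for all $s\le\ell$.

By (6),

$$z-x_{A_\ell}=\Phi_{A_\ell}^Tw+O(\varepsilon^{\ell+2}\sqrt m)=\Phi_{A_\ell}^Tw+o(1).$$

For each true candidate $i$, (9) gives $\|\Phi[i]^Tw\|=o(1)$, so $\|z[i]\|\le1+o(1)$. By (10), $\|z[1]\|\ge3-o(1)$. This proves part 2).

*Part 3).* Here $\ell=1$, so $\varepsilon\asymp m^{-1/4}\asymp(D/n)^{1/6}$. Take $Q=m^{1/10}N/n$. Since $m\ge n^{1/2}$, we have $Q\ge M^{1/20}$. Also $mQ\le Mm^{11/10}D/n=o(M)$, so there are enough blocks for two scans.

*Step 1: A signal with an invisible part.* Let $v$ be the first column of block $1$. Obtain $U$ by a scan along $v$, and put $p=P_Uv$. Then $h\sqrt m/2\le\|p\|=O(\varepsilon)$. Since $\langle p,v\rangle=\|p\|^2$, we can write

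$$p=\|p\|^2v+aq,\qquad q\perp v,\quad\|q\|=1,\quad a\ge h\sqrt m/3.$$

Obtain $V$ by a second scan along $q$. Define

$$x[i]=\frac{\Phi[i]^Tq}{\|\Phi[i]^Tq\|}\ \ (i\in V),\qquad y_0=\Phi_Vx_V,\qquad x_U=-\Phi_U^\dagger y_0,$$

and let $x$ vanish elsewhere. Put $w=\Phi_Ux_U=-P_Uy_0$. Then $y=P_U^\perp y_0$, so $\Phi_U^Ty=0$ and no block of $U$ is a candidate. By Lemma 1, both $\|x_U\|$ and $\|w\|$ are $O(\varepsilon\sqrt m)$, and $\|y\|^2=(1+o(1))m$.

Reflection in $v^\perp$ fixes $q$. For $i\in V$, it preserves $x[i]$ and the conditional law of $\Phi[i]$, and it reverses the sign of $\langle v,\Phi[i]x[i]\rangle$. These $m$ numbers are therefore conditionally independent and symmetric. By (9), each has absolute value at most $C_1\omega$. Conditioning on their absolute values and applying Chebyshev's inequality gives $\langle v,y_0\rangle=o(1)$.

Since $\langle q,y_0\rangle\ge mh$, for large $\Gamma$ we obtain

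$$-\langle v,w\rangle=\langle p,y_0\rangle\ge\tfrac13h^2m^{3/2}-o(1)\ge4,\qquad |\langle v,y\rangle|\ge3. \tag{11}$$

For $i\in V$, separate the term $\Phi[i]x[i]$ from $y_0$. Apply Lemma 1 to this term and (9) to the rest. This gives

$$\|\Phi[i]^Ty-x[i]\|=O(\varepsilon),\qquad\|\Phi[i]^Tw\|=O(\varepsilon). \tag{12}$$

By (8), the screening level is less than $1/2$. Hence block $1$ is a candidate, and the true candidates are exactly the blocks of $V$.

*Step 2: The inspected candidates.* Let $J$ consist of block $1$ and the candidates inspected by the scans. The rejected blocks are conditionally independent of $y$. By Lemma 3, each is a candidate with probability at most $3n/(4N)$. There are at most $4mQ$ of them, so their expected contribution to $|J|$ is at most $3m^{11/10}$.

Markov's inequality gives $|J\cup U|\le m^{6/5}$. The RIC of this order is $O(\varepsilon m^{1/10})=o(1)$. For $z^0=\Phi_J^\dagger y$, (6) yields

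$$z^0-x_J=\Phi_J^Tw+O(\varepsilon^3m^{7/10})=\Phi_J^Tw+O(m^{-1/20}).$$

Together with (11) and (12), this gives

$$\|z^0[1]\|\ge3,\qquad\max_{i\in V}\|z^0[i]\|\le1+o(1). \tag{13}$$

Also $\|y-\Phi_Jz^0\|\le\|w\|=O(\varepsilon\sqrt m)$, because $V\subset J$.

*Step 3: The remaining candidates.* Condition on block $1$ and on all inspected blocks. The other blocks are independent USE blocks; let $F$ be the candidates among them. The count $|F|$ is binomial with mean at most $(1+o(1))n/(4d)$. Since $n/d\to\infty$, we have $|F|d\le n/2$.

Put $\hat y=y/\|y\|$. By (9), $\|\Phi[i]^T\hat y\|\le C_1\omega$ for $i\in F$, so $\|\Phi_F^T\hat y\|\le C_1\sqrt D$. Given $F$ and $\Phi_F^T\hat y$, the components in $y^\perp$ of the columns of $\Phi_F$ have independent uniform directions and lengths $1-o(1)$. They can be represented as $n^{-1/2}$ times a standard Gaussian matrix on $y^\perp$, with each column rescaled by a factor $1+o(1)$.

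The span of $y$ and the columns of $\Phi_J$ has dimension $o(n)$. Let $P$ be the projection onto its orthogonal complement. The Gaussian singular value bound gives

$$\|\Phi_F\|\le2+C_1\sqrt D,\qquad\|P\Phi_Fb\|\ge\|b\|/4\quad\text{for all }b.$$

Thus $\Phi_{J\cup F}$ has full column rank. Let $z$ be the least-squares solution on $J\cup F$, and put $\Delta=\Phi_J(z_J-z^0)$. Then

$$\Delta+\Phi_Fz_F=P_{J\cup F}(y-\Phi_Jz^0).$$

Applying $P$ shows that $\|z_F\|=O(\varepsilon\sqrt m)$. Since $D\le n^{1/5}$, it follows that

$$\|\Delta\|=O(\varepsilon\sqrt{Dm})=O(n^{-1/30}\sqrt m). \tag{14}$$

*Step 4: The ranking is preserved.* Let $W=\operatorname{range}(\Phi_J)\cap y^\perp$, which has dimension at least $md$. Decompose $\Delta$ orthogonally as

$$\Delta=\theta\,\Phi_Jz^0+\zeta,\qquad\zeta\in W,$$

with the convention $\zeta=0$ if $\Phi_{J\cup F}$ is rank deficient. Since $\|\Phi_Jz^0\|=(1+o(1))\sqrt m$, (14) gives $\theta=o(1)$.

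Let $O$ be an orthogonal map that is the identity on $W^\perp$. It fixes $y$ and $\Phi_Jz^0$, and it preserves the range of $\Phi_J$. Applying $O$ to all the uninspected blocks preserves their joint law and the set $F$, and it replaces $\zeta$ by $O\zeta$. Therefore $\zeta$ is spherically symmetric in $W$.

We have $z_J=(1+\theta)z^0+\Phi_J^\dagger\zeta$. Each map $\zeta\mapsto(\Phi_J^\dagger\zeta)[i]$ has rank at most $d$ and norm at most $2$. Represent the direction of $\zeta$ as a normalized Gaussian vector in $W$. The chi-square tail bound, a union bound and (14) then give

$$\max_{i\in V\cup\{1\}}\|(\Phi_J^\dagger\zeta)[i]\|=O\Big(\|\zeta\|\sqrt{\frac{d+\log m}{md}}\Big)=O\big(n^{-1/30}\sqrt{\log n}\big)=o(1).$$

By (13), the false block $1$ has larger amplitude than every true candidate. This proves part 3).

Each signal constructed above has at most $\max(25,\ell+1)\,m\le C\kappa_\ell$ nonzero blocks, which completes the proof of Theorem 4. ∎
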